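# Optimal Learning of Unnormalized Models via Function Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-difference (FD) score matching trains an unnormalized model from a few function evaluations per sample, at the price of extra variance. Score matching itself can have much larger variance than maximum likelihood. We show that, in the worst case, no algorithm can avoid either loss. Consider smooth exponential families on $\mathbb{R}^d$ with $m$ parameters and Poincaré condition number $\kappa$. Given $n$ samples and $Q$ exact, adaptively chosen evaluations of the model, we prove that the minimax risk is of order $\min\{1,\ m/n+m\kappa d/Q\}$, with no logarithmic gap. The result holds when $m\kappa\le d$, $\kappa$ exceeds a constant, and $n$ is polynomial in $d$. FD score matching attains this rate, in one parallel round, at every budget up to $2d+1$ evaluations per sample. Its variance-reduced form is optimal among all methods that use a bounded number of gradients per sample. The lower bound hides the parameter in the covariance of a random field, so that $Q$ evaluations reveal no more than $Q$ independent Gaussian vectors.

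## 1 Introduction

Energy-based models specify a density $p_\theta(x)\propto e^{\ell_\theta(x)}$ only up to its partition function. The maximum likelihood estimate (MLE) is therefore expensive, and many cheaper procedures are used in its place. These include contrastive divergence [10], noise-contrastive estimation [9], score matching (SM) [11], and the denoising and sliced variants of SM [20, 18].

Pang et al. [16] removed derivatives in $x$ from sliced score matching (SSM). Their objective, FD-SSM, evaluates $\ell_\theta$ at a data point and at two neighbours along a random direction. They identify the random projection as the main drawback of the approach, and close by pointing to a trade-off between efficiency and variance. Koehler et al. [12] found a second loss: even exact SM can be far less accurate than the MLE when the Poincaré constant of the data is large. Both findings concern particular objectives. They leave open whether better directions, learned noise distributions or a different objective could do better at the same cost.

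We answer this question by determining the best accuracy that any algorithm can reach from $n$ samples and $Q$ evaluations. In Sec. 3 we show that in high dimension it is
$$\underbrace{\frac mn}_{\text{MLE rate}}+\underbrace{\frac{m\,\kappa\,d}{Q}}_{\text{cost of the unknown partition function}}\tag{1}$$
up to constants. The projection factor $d$ and the isoperimetric factor $\kappa$ are both unavoidable, and they multiply. This holds even for a single scalar parameter. In Sec. 4 we prove that FD-SSM attains (1) whenever $Q\le(2d+1)n$, and that the factor $\kappa$ lost by SM is lost by every method of comparable cost. In Sec. 5 we attain (1) at all larger budgets. Consequently, matching the MLE takes $\Theta(\kappa d)$ evaluations per sample.

## 2 Background

A *model* is a pair of $C^3$ functions $f:\mathbb{R}^d\to\mathbb{R}$ and $T:\mathbb{R}^d\to\mathbb{R}^m$. It defines $\ell_\theta=f+\theta^\top T$ and $p_\theta\propto e^{\ell_\theta}$. The data $X_1,\dots,X_n$ are i.i.d. from $p_{\theta^*}$, where $\theta^*$ lies in the unit ball $\Theta\subset\mathbb{R}^m$.

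We write $|\cdot|$ and $|\cdot|_F$ for the Euclidean and Frobenius norms, and $T_a=a^\top T$. The symbol $\|\nabla^jg\|$ denotes the supremum of $|\nabla^jg(x)[u_1,\dots,u_j]|$ over all $x$ and all unit vectors $u_i$. For $\kappa\ge1$, the class $\mathcal{M}(d,m,\kappa)$ consists of the models that satisfy the following for all $|\theta|\le3$ and all unit $a$:

- **(A1)** $p_\theta$ exists, $\|\nabla^2\ell_\theta\|\le1$, and $\mathrm{Var}_\theta(g)\le\kappa\,\mathbb{E}_\theta|\nabla g|^2$ for all Lipschitz $g$.
- **(A2)** $\frac12I\preceq\mathrm{Cov}_\theta(T)\preceq2I$.
- **(A3)** $\|\nabla T_a\|\le1$, $\|\nabla^3T_a\|\le1$, and $\mathbb{E}_\theta|\nabla^2T_a|_F^2\le\mathbb{E}_\theta|\nabla T_a|^2$.

Condition (A1) fixes the unit of length, so that $\kappa$ is the product of the smoothness and Poincaré constants. Log-concavity is not assumed. Condition (A2) normalizes the Fisher information, which makes $|\theta-\theta^*|^2$ equivalent to $\mathrm{KL}(p_{\theta^*}\|p_\theta)$. Condition (A3) says that the statistics do not oscillate below unit scale.

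### 2.1 Score matching methods

SM minimizes the empirical mean of $\Delta\ell_\theta+\frac12|\nabla\ell_\theta|^2$. We recall two FD objectives from [16], multiplied here by $d$. They use $N\le n$ samples and independent directions $v$ that are uniform on the sphere of radius $\epsilon$.

**Finite-difference SSM.** With $k$ directions per sample, and $X_{ij}^\pm=X_i\pm v_{ij}$,
$$\mathcal{J}_{\text{FD-SSM}}(\theta)=\frac{d}{Nk\epsilon^2}\sum_{i,j}\Big[\ell_\theta(X_{ij}^+)+\ell_\theta(X_{ij}^-)-2\ell_\theta(X_i)+\frac18\big(\ell_\theta(X_{ij}^+)-\ell_\theta(X_{ij}^-)\big)^2\Big].$$

**Finite-difference SSMVR.** The variance-reduced form uses the score $s_\theta=\nabla\ell_\theta$ at $X_i^\pm=X_i\pm v_i$:
$$\mathcal{J}_{\text{FD-SSMVR}}(\theta)=\frac1N\sum_i\Big[\frac18\big|s_\theta(X_i^+)+s_\theta(X_i^-)\big|^2+\frac{d}{2\epsilon^2}v_i^\top\big(s_\theta(X_i^+)-s_\theta(X_i^-)\big)\Big].$$

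### 2.2 Computational cost of a learner

A *learner* knows the class and the data, and accesses the model by queries. An *evaluation* at $x$ costs one unit and returns $(f(x),T(x))$ exactly. It thus reveals $\ell_\theta(x)$ and $\nabla_\theta\ell_\theta(x)$ for every $\theta$. Queries may be randomized, adaptive and placed anywhere. All other computation is free.

We also allow exact derivatives of $(f,T)$ at the price of their FD stencils. The derivatives of orders $0,\dots,j$ along one direction cost $j+1$ units. A *gradient query*, which returns values and gradients, costs $d+1$ units. Every method named in Sec. 1 is a learner in this sense. For example, exact SM costs at most $3d$ units per sample.

For a total budget $Q$, the minimax risk is
$$\mathcal{R}(n,Q)=\inf_{\text{learners}}\ \sup_{(f,T)\in\mathcal{M}(d,m,\kappa),\ \theta^*\in\Theta}\mathbb{E}|\hat\theta-\theta^*|^2.$$
We define $\mathcal{R}^\nabla(n,Q)$ in the same way for learners that make $Q$ gradient queries.

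## 3 Limits of learning via function evaluations

In this section we state the main theorem, construct the hard models, and reduce any learner on these models to a Gaussian estimation problem. All proofs are in Appendix A.

### 3.1 The trade-off between samples and evaluations

**Theorem 1.** *(Optimal trade-off) For every $\alpha\ge1$ there are $\kappa_\alpha,c_\alpha>0$ such that the following holds. If $\kappa\ge\kappa_\alpha$, $m\kappa\le d$ and $n\le d^\alpha$, then for every $Q\ge1$,*
$$c_\alpha\min\Big\{1,\frac mn+\frac{m\kappa d}{Q}\Big\}\ \le\ \mathcal{R}(n,Q)\ \le\ C\min\Big\{1,\frac mn+\frac{m\kappa d}{Q}\Big\}.$$
*The constant $C$ is absolute. The upper bound uses plain evaluations only and needs none of the three restrictions.*

**Remark.** Some restriction on $n$ is to be expected. When $d$ is fixed and $n\to\infty$, the density can be estimated nonparametrically, and efficient estimators can be built on that estimate [19].

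### 3.2 Hiding the parameter in a covariance

A region can contain many data points either because its density is high or because its volume is large. We build models in which a change of $\theta^*$ is cancelled by a change of volume that is very hard to detect.

**Constants.** Let $r$ be the smallest even integer with $r\ge6\alpha+40$. Appendix A.1 supplies a constant $D=D(r)\ge2$ and an absolute constant $C_0\ge1$. Set
$$b=\frac{\sqrt d}{10D},\qquad L=3200\,C_0D^8,\qquad\lambda=\frac{\kappa}{C_0D^2L}.\tag{2}$$
Then $b^2\lambda$ is a constant multiple of $\kappa d$, and $m\kappa\le d$ implies $100m\lambda\le b^2$.

**Random field.** Fix a smooth $\chi:[0,\infty)\to[0,\pi/2]$ that equals $\pi/2$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. With $\hat x=x/|x|$, define
$$\Phi(x)=\Big(\cos\chi\big(\tfrac{|x|}{\sqrt d}\big)\,\hat x^{\otimes r},\ \sin\chi\big(\tfrac{|x|}{\sqrt d}\big)\Big)\in\mathbb{R}^{d^r+1}.$$
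This map is smooth and even, with $|\Phi|=1$. Its kernel $K(x,x')=\Phi(x)^\top\Phi(x')$ takes values in $[0,1]$. For a matrix $G$ with $m+1$ rows, let
$$Y(x)=G\Phi(x)=(S(x),W(x))\in\mathbb{R}^m\times\mathbb{R}.$$

**Model.** For $y=(s,w)\in\mathbb{R}^m\times\mathbb{R}$, put
$$\tau(y)=\frac{s\,w}{b\sqrt\lambda},\qquad E_\theta=\frac1{b\sqrt\lambda}\begin{pmatrix}0&\theta\\ \theta^\top&0\end{pmatrix},\qquad\Sigma_\theta=(I+E_\theta)^{-1}.$$
The density of $\mathcal{N}(0,\Sigma_\theta)$ is $\varphi_\theta(y)=c_\theta\,\varphi_0(y)e^{-\theta^\top\tau(y)}$ for a constant $c_\theta$.

Let $\rho$ be the law of $\zeta\in\mathbb{R}^m$ whose coordinates are independent standard normals conditioned on $[-10,10]$. Put $t=t(\zeta)=(\sqrt\lambda\,\zeta,\,b)$, so that $|t|^2\le2b^2$. Let $\nu$ be the density of $t(\zeta)+\xi$, where $\xi\sim\mathcal{N}(0,I_{m+1})$ is independent of $\zeta$. The model attached to $G$ is
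$$f(x)=-\frac{|x|^2}2+\log\frac{\nu}{\varphi_0}(Y(x)),\qquad T(x)=\tau(Y(x)).\tag{3}$$
With $\gamma$ the standard Gaussian density on $\mathbb{R}^d$, this gives
$$p_\theta(x)=\frac{\gamma(x)}{\mathcal{Z}_\theta}\,\frac{\nu}{\varphi_\theta}(Y(x)),\qquad\mathcal{Z}_\theta=\int\gamma(x)\frac{\nu}{\varphi_\theta}(Y(x))\,dx.\tag{4}$$

**Prior.** When the true parameter is $\theta^*$, we draw $G$ from the law $\mu_{\theta^*}$ with i.i.d. $\mathcal{N}(0,\Sigma_{\theta^*})$ columns. Each $Y(x)$ then has density $\varphi_{\theta^*}$, which cancels the denominator in Eq. (4). So the field values at the data points have law close to $\nu$, whatever $\theta^*$ is.

**Lemma 1.** *(Admissibility) Under the conditions of Theorem 1, for each $\theta^*\in\Theta$ there is a set $\mathcal{E}_{\theta^*}$ with $\mu_{\theta^*}(\mathcal{E}_{\theta^*})\ge1-2e^{-d}$ on which:*

*(i) the dilated model $x\mapsto(f,T)(x/\sqrt L)$ belongs to $\mathcal{M}(d,m,\kappa)$;*

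*(ii) $|\log\mathcal{Z}_{\theta^*}|\le\eta:=d^{2-r/4}$ and $\sup_x|Y(x)|\le D\sqrt d$;*

*(iii) $\mathbb{E}K(X,X')\le C_\alpha d^{-r/2}$ for independent $X,X'\sim p_{\theta^*}$.*

The dilation is a known change of coordinates, so we ignore it when analysing learners.

### 3.3 The information in one evaluation

In the *hard experiment* for $\theta^*$, we draw $G$ from $\mu_{\theta^*}$ conditioned on $\mathcal{E}_{\theta^*}$, draw $n$ samples from $p_{\theta^*}$, and run the learner on the model (3).

**Lemma 2.** *(Reduction to Gaussian samples) Under the conditions of Theorem 1, every learner with budget $Q$ has a simulator that does not depend on $\theta^*$ and has the following property. Given only $Q$ i.i.d. draws from $\mathcal{N}(0,\Sigma_{\theta^*})$, the simulator's output is within total variation distance $1/20$ of the learner's output in the hard experiment.*

The parameter enters $\Sigma_\theta$ at scale $1/(b\sqrt\lambda)$. Each draw therefore carries information of order $1/(\kappa d)$ about each coordinate of $\theta$. This produces the second term of (1).

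## 4 Application to score matching methods

We now bound the risk of the FD objectives, for finite samples and a finite step $\epsilon$.

**Theorem 2.** *(Risk of FD score matching) Take any model in $\mathcal{M}(d,m,\kappa)$ and any $\theta^*\in\Theta$. Minimizers over $\Theta$ of the two objectives satisfy*
$$\mathbb{E}|\hat\theta_{\text{FD-SSM}}-\theta^*|^2\le C\Big[\frac{m\kappa}N\Big(1+\frac dk\Big)+\kappa d\epsilon\Big],\qquad\mathbb{E}|\hat\theta_{\text{FD-SSMVR}}-\theta^*|^2\le C\Big[\frac{m\kappa}N+\kappa d\epsilon\Big],$$
*where $C$ is absolute. Exact SM has risk at most $Cm\kappa/N$.*

**Corollary 1.** *(Minimax optimality) Under the conditions of Theorem 1, the following hold up to factors depending only on $\alpha$.*

*(i) For $3\le Q\le(2d+1)n$, FD-SSM attains $\mathcal{R}(n,Q)$.*

*(ii) For every $Q$, we have $\mathcal{R}^\nabla(n,Q)\gtrsim\min\{1,\ m/n+m\kappa/Q\}$. For $2\le Q\le2n$, FD-SSMVR attains this bound.*

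FD-SSM chooses all its queries before it sees any answer. By part (i), neither adaptivity nor a better choice of directions improves its worst-case risk by more than a constant. By part (ii), any method needs $\Omega(\kappa)$ gradients per sample to match the MLE.

## 5 Optimality under larger budgets

Beyond $d$ directions per sample, the bound for FD-SSM stops improving. Larger budgets can be used by stochastic likelihood ascent with Markov chains started at data points, in the spirit of [10, 21].

**Metropolis estimator.** Let $P_\theta$ be the lazy random-walk Metropolis kernel for $p_\theta$ with proposal $\mathcal{N}(x,I/d)$. Under (A1), its spectral gap is at least $\Gamma=c/(\kappa d)$ for an absolute $c\in(0,1)$. This is due to Andrieu and Power [2, Theorem 17], and Appendix B gives a proof.

Put $N_*=\min\{n,\Gamma Q\}$. If $N_*$ is below a large absolute constant, return $0$. Otherwise, let $\bar T$ be the mean of $T$ over $n'=\lfloor\min\{n,Q\}/2\rfloor$ samples. Set $\theta_0=0$ and $J=\lceil2\log N_*\rceil$. For $j=1,\dots,J$:

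1. Start the chain $P_{\theta_{j-1}}$ at an unused sample.
2. Let $\hat T_j$ be the mean of $T$ over its first $N_j=\lceil\frac Q{16}(\frac34)^{J-j}\rceil$ states.
3. Set $\theta_j=\mathrm{Proj}_\Theta\big(\theta_{j-1}-\frac12(\hat T_j-\bar T)\big)$.

Return $\theta_J$.

**Theorem 3.** *(Upper bound at every budget) On $\mathcal{M}(d,m,\kappa)$, this estimator uses at most $n$ samples and $Q$ evaluations. Its risk is at most $C\min\{1,\ m/n+m\kappa d/Q\}$, where $C$ is absolute.*

## 6 Related work

The closest statistical work is that of Koehler et al. [12]. They bound the asymptotic covariance of SM by a quantity quadratic in the Poincaré constant, and show that SM is inefficient in the presence of sparse cuts. Guarantees for SM in specific exponential families appear in [15, 17], and Lee et al. [13] prove a lower bound for noise-contrastive estimation with Gaussian noise. These works study fixed estimators, whereas Theorem 1 covers all estimators of a given cost.

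In stochastic convex optimization, Duchi et al. [7] showed that replacing gradients by pairs of function values costs a factor $d$ in the number of queries. There the unknown is $d$-dimensional and each round has fresh noise. Here the oracle is deterministic and the unknown may be a scalar. Query lower bounds are also known for normalizing constants [8] and for sampling [6]. Zhou and Suzuki [22] proved an $\Omega(\kappa)$ bound for first-order sampling under a log-Sobolev inequality. They, and Zou and Wang [23], also proved bounds that are subpolynomial in $d$ at fixed $\kappa$, allowing warm samples. These results do not bound an estimation risk or give the product $\kappa d$.

Several of our tools are borrowed. Gaussian tensor fields, Gaussian tilting and sequential conditioning are used for query lower bounds in [22, 23]. Comparison with a planted law is a standard method [1], and small free-energy fluctuations in high-degree spin models were established in [5]. Our Poincaré argument is a mixture decomposition of the kind used in [4]. The new ingredient is the construction (3)–(4), which stores the parameter in the covariance of the field and makes the data uninformative about it.

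## 7 Conclusion

We determined the trade-off between samples and evaluations for learning smooth unnormalized exponential families in high dimension. In the worst case, the variance of FD score matching is forced by its budget.

The lower bound has two limits. First, it concerns black-box access, so it does not restrict methods that exploit the internal structure of a network. Second, we prove it tight only for $m\kappa\le d$. For larger $\kappa$ it still applies with $d/m$ in place of $\kappa$, provided $d/m\ge\kappa_\alpha$. Whether (1) remains the true rate when $m\kappa\gg d$ is open.

## Broader Impact

This work is theoretical. It may help practitioners decide how to divide resources between data and computation.

## A Proofs

In A.1–A.3, the constants $C,c$ may depend on $\alpha$ unless they are called absolute. Taking $\kappa_\alpha$ large makes $\lambda$, $b$ and $d\ge\kappa$ exceed any given function of $\alpha$, and we use this freely. From A.4 on, all constants are absolute.

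We use two standard facts [3].

- **(F1)** Let a density be proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq\beta I$. Its Poincaré constant is at most $1/\beta$, and $\mathbb{E}e^{g-\mathbb{E}g}\le e^{\Lambda^2/(2\beta)}$ for every $\Lambda$-Lipschitz $g$.
- **(F2)** Reweighting a density by a function with values in $[1,B]$ multiplies its Poincaré constant by at most $B$.

### A.1 Proof of Lemma 1

Fix $\theta^*\in\Theta$ and let $G\sim\mu_{\theta^*}$. Note that $\frac23I\preceq\Sigma_{\theta^*}\preceq2I$.

**Step 1: derivative bounds.** Let $\mathcal{G}$ be the closed convex set of matrices $G$ such that
$$\|\nabla^j(a^\top Y)\|\le D\,d^{(1-j)/2}\quad\text{for }0\le j\le3\text{ and all unit }a\in\mathbb{R}^{m+1}.\tag{5}$$
Split $G$ into a tensor $G'$ of order $r+1$ and its last column $G''$. Let $\|G'\|$ be the supremum of $G'[a,u_1,\dots,u_r]$ over unit vectors.

The map $\Phi$ is constant on $|x|\le\sqrt d/4$. Elsewhere, the $j$-th derivatives of $\hat x$ and of $\chi(|x|/\sqrt d)$ along unit vectors are $O(d^{-j/2})$. Hence
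$$\|\nabla^j(a^\top Y)\|\le C d^{-j/2}(\|G'\|+|G''|).$$
Take $\frac1{2r+2}$-nets of the $r+1$ spheres. Then $\|G'\|$ is at most twice a maximum of $e^{Cd}$ centred Gaussians of variance at most 2, and the same holds for $|G''|$. A union bound gives $D=D(r)\ge2$ with $\mu_{\theta^*}(\mathcal{G})\ge1-e^{-d}$.

On $\mathcal{G}$, the Leibniz rule gives, for unit $a\in\mathbb{R}^m$ and $0\le j\le3$,
$$\|\nabla^jT_a\|\le\frac{2^jD^2d^{1-j/2}}{b\sqrt\lambda}=\frac{10\cdot2^jD^3}{\sqrt\lambda}\,d^{(1-j)/2}.\tag{6}$$

**Step 2: log-concave components.** For $\zeta\in[-10,10]^m$ and $|\theta|\le4$, define
$$F(y)=e^{t^\top y-|t|^2/2+\theta^\top\tau(y)},\qquad Z(\zeta,\theta)=\int F(Y(x))\gamma(x)\,dx,\qquad q(x)=\frac{F(Y(x))\gamma(x)}{Z(\zeta,\theta)}.$$
We have $(\nu/\varphi_0)(y)=\int e^{t^\top y-|t|^2/2}\rho(d\zeta)$. So $p_\theta$ is the mixture of the densities $q$, with mixing law proportional to $Z(\zeta,\theta)\rho(d\zeta)$.

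On $\mathcal{G}$, Eqs. (5) and (6) give
$$\|\nabla^2\log F(Y)\|\le\frac{\sqrt2}{10}+\frac{160D^3}{\sqrt{\lambda d}}\le\frac12.$$
Thus $V=-\log q$ is even and satisfies $\frac12I\preceq\nabla^2V\preceq\frac32I$.

Let $X,X'\sim q$ be independent. Integration by parts gives $d=\mathbb{E}[X^\top\nabla V(X)]\le\frac32\mathbb{E}|X|^2$, and (F1) gives $\mathrm{Var}|X|\le2$. Hence $\mathbb{E}|X|\ge0.8\sqrt d$, and (F1) yields $\mathbb{P}(|X|<\sqrt d/2)\le e^{-cd}$.

If $|x|\ge\sqrt d/2$, then $K(x,x')\le(2/\sqrt d)^r(x^\top\hat x')^r$. For unit $u$, the variable $u^\top X$ is centred by evenness and sub-Gaussian by (F1). Therefore
$$|\mathbb{E}_q\Phi|^2=\mathbb{E}K(X,X')\le Cd^{-r/2}.\tag{7}$$
The left side is convex in $q$, so the bound passes to mixtures. This proves (iii) on $\mathcal{G}$.

**Step 3: concentration of the partition functions.** Fix $(\zeta,\theta)$ and regard $h=\log Z(\zeta,\theta)$ as a function of $G$. Its gradient is $\nabla_Gh=\mathbb{E}_q[(t+E_\theta Y)\Phi^\top]$. On $\mathcal{G}$ we have $|t+E_\theta Y|\le\sqrt d$. Since $K\ge0$, Eq. (7) gives
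$$|\nabla_Gh|_F^2\le d\,\mathbb{E}K(X,X')\le\Lambda^2:=Cd^{1-r/2}.$$
So $h$ is $\Lambda$-Lipschitz on the convex set $\mathcal{G}$. Let $\bar h=\mathbb{E}[h\mid\mathcal{G}]$. Applying (F1) to $\mu_{\theta^*}(\cdot\mid\mathcal{G})$ with $\beta=\frac12$, we get
$$0\le\log\mathbb{E}[Z\mid\mathcal{G}]-\bar h\le\Lambda^2,\qquad\mathbb{P}(|h-\bar h|>d\Lambda\mid\mathcal{G})\le2e^{-d^2/4}.\tag{8}$$

Let $z(\zeta,\theta)=\mathbb{E}Z=\int F\varphi_{\theta^*}$. Jensen's inequality gives $z\ge e^{-|t|^2/2-1}$. For $y\sim\varphi_{\theta^*}$, Cauchy–Schwarz gives
$$\mathbb{E}Z^2\le\mathbb{E}F(y)^2\le\big(\mathbb{E}e^{4t^\top y}\big)^{1/2}\big(\mathbb{E}e^{4\theta^\top\tau(y)}\big)^{1/2}\le Ce^{8|t|^2}.$$
Here we used that $\theta^\top\tau(y)$ is a product of two Gaussians of bounded variance, divided by the large number $b\sqrt\lambda$. Since $|t|^2\le d/50$,
$$\mathbb{E}[Z\mathbf{1}_{\mathcal{G}^c}]\le(\mathbb{E}Z^2)^{1/2}e^{-d/2}\le Ce^{-d/4}z.$$
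Together with Eq. (8), this shows $|\bar h-\log z|\le\Lambda^2+Ce^{-d/4}$ for every $(\zeta,\theta)$.

On $\mathcal{G}$, the gradients $\nabla_\zeta h=\sqrt\lambda(\mathbb{E}_qS-\sqrt\lambda\zeta)$ and $\nabla_\theta h=\mathbb{E}_qT$ have norm at most $Cd$. So $h$ and $\bar h$ are $Cd$-Lipschitz in $(\zeta,\theta)$. Apply the tail bound in Eq. (8) on a $d^{-r}$-net of the pairs $(\zeta,\theta)$, which has at most $e^{Cd\log d}$ points. Since $d\Lambda=Cd^{3/2-r/4}$, the set
$$\mathcal{E}_{\theta^*}=\big\{G\in\mathcal{G}:\ |\log Z(\zeta,\theta)-\log z(\zeta,\theta)|\le\eta\text{ for all }\zeta\in[-10,10]^m,\ |\theta|\le4\big\}$$
has probability at least $1-2e^{-d}$. From now on $G\in\mathcal{E}_{\theta^*}$.

Write $\delta=\theta-\theta^*$, so that $|\delta|\le5$, and write $\xi=(\xi',\xi_0)\in\mathbb{R}^m\times\mathbb{R}$. Since $F(y)\varphi_{\theta^*}(y)=c_{\theta^*}\varphi_0(y-t)e^{\delta^\top\tau(y)}$,
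$$z(\zeta,\theta)=c_{\theta^*}\mathbb{E}_\xi e^{\delta^\top U},\qquad U=\tau(t+\xi)=\Big(\zeta+\frac{\xi'}{\sqrt\lambda}\Big)\Big(1+\frac{\xi_0}b\Big).\tag{9}$$
In particular $z(\zeta,\theta^*)=c_{\theta^*}$. Also $\mathcal{Z}_{\theta^*}=c_{\theta^*}^{-1}\int Z(\zeta,\theta^*)\rho(d\zeta)$. These two facts and Eq. (5) prove (ii).

**Step 4: Fisher information.** Let $\Psi(\theta)=\log\int Z\,d\rho$ and $\bar\Psi(\theta)=\log\int z\,d\rho$. Then $|\Psi-\bar\Psi|\le\eta$ and $\nabla^2\Psi=\mathrm{Cov}_\theta(T)$. By Eq. (9), $\nabla^2\bar\Psi$ is the covariance of $U$ after tilting by $e^{\delta^\top U}$.

For unit $a$, the variable $a^\top\zeta$ is centred and sub-Gaussian with an absolute constant. The variable $a^\top(U-\zeta)$ has sub-exponential norm $O(\lambda^{-1/2}+b^{-1})$. Hölder's inequality then gives, for $0\le j\le3$ and uniformly in $m$,
$$\mathbb{E}\big[(a^\top U)^je^{\delta^\top U}\big]=\mathbb{E}\big[(a^\top\zeta)^je^{\delta^\top\zeta}\big]+O(\lambda^{-1/2}+b^{-1}).$$
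These expectations are $O(1)$, and for $j=0$ they are at least 1. After tilting by $e^{\delta^\top\zeta}$, the coordinates of $\zeta$ are independent $\mathcal{N}(\delta_i,1)$ variables conditioned on $[-10,10]$. Their variances lie in $[0.9,1]$. Hence $0.8I\preceq\nabla^2\bar\Psi\preceq1.2I$, and the third directional derivatives of $\bar\Psi$ are $O(1)$.

By Eq. (6), the third directional derivatives of $\Psi$ are at most $8\sup|T|^3\le Cd^{3/2}$. Comparing central second differences with step $d^{-2}$ gives, for $|\theta|\le3$,
$$|a^\top(\nabla^2\Psi-\nabla^2\bar\Psi)a|\le4\eta d^4+Cd^{-1/2}\le0.1.$$
This proves (A2).

**Step 5: Poincaré inequality.** By Eq. (9), $z=c_{\theta^*}e^{\delta^\top\zeta}\,\mathbb{E}_\xi e^{\delta^\top(U-\zeta)}$, where
$$\delta^\top(U-\zeta)=\frac{\delta^\top\zeta}b\,\xi_0+\frac{\delta^\top\xi'}{\sqrt\lambda}\Big(1+\frac{\xi_0}b\Big).$$
This exponent has mean zero in $\xi$, and $|\delta^\top\zeta|\le50\sqrt m\le b$. So $\mathbb{E}_\xi e^{\delta^\top(U-\zeta)}$ lies between 1 and an absolute constant. The mixing law of $\zeta$ is therefore a bounded reweighting of $e^{\delta^\top\zeta}\rho(d\zeta)$. By (F1) and (F2), its Poincaré constant is bounded by an absolute constant.

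For Lipschitz $g$, we have $\mathrm{Var}_q(g)\le2\mathbb{E}_q|\nabla g|^2$ and $\nabla_\zeta\mathbb{E}_qg=\sqrt\lambda\,\mathrm{Cov}_q(g,S)$. Also $\mathrm{Var}_q(a^\top S)\le2D^2$ for unit $a$. Cauchy–Schwarz gives $|\nabla_\zeta\mathbb{E}_qg|^2\le4\lambda D^2\mathbb{E}_q|\nabla g|^2$. By the law of total variance,
$$\mathrm{Var}_\theta(g)\le C_0\lambda D^2\,\mathbb{E}_\theta|\nabla g|^2\tag{10}$$
for an absolute $C_0\ge1$. This is the constant used in Eq. (2).

**Step 6: smoothness and dilation.** The gradient and Hessian of $\log(\nu/\varphi_0)$ at $y$ are the mean and covariance of $t$ given $t+\xi=y$. The mean has norm at most $\sqrt2b$. The covariance is at most $I$, by (F1) applied to the conditional law of $\sqrt\lambda\zeta$. So for $|\theta|\le3$,
$$\|\nabla^2\ell_\theta\|\le1+D^2+\frac{\sqrt2}{10}+\frac{120D^3}{\sqrt{\lambda d}}\le L.$$
By (A2) and Eq. (10), $\mathbb{E}_\theta|\nabla T_a|^2\ge1/(2C_0\lambda D^2)$. By Eq. (6), we have $\|\nabla T_a\|\le1$, $\|\nabla^3T_a\|\le1$, and
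$$|\nabla^2T_a|_F^2\le d\,\|\nabla^2T_a\|^2\le\frac{1600D^6}\lambda\le L\,\mathbb{E}_\theta|\nabla T_a|^2.$$
The dilation multiplies $j$-th derivatives by $L^{-j/2}$, multiplies the Poincaré constant by $L$, and preserves (A2). Since $C_0\lambda D^2L=\kappa$, claim (i) follows. ∎

### A.2 Proof of Lemma 2

**Step 1: planting the data.** Define an *ideal experiment* as follows. Draw $X_i\sim\gamma$ and $V_i\sim\nu$ independently for $i\le n$. If the matrix $K_n=(K(X_i,X_j))_{ij}$ is invertible, draw $G$ from $\mu_{\theta^*}$ conditioned on $Y(X_i)=V_i$ for all $i$. Otherwise draw $G$ from $\mu_{\theta^*}$.

We compare the two laws of $(G,X_1,\dots,X_n)$ through their densities with respect to $\mu_{\theta^*}\otimes\gamma^{\otimes n}$. Put $y_i=Y(X_i)$, and let $\psi$ be the density of $\mathcal{N}(0,K_n\otimes\Sigma_{\theta^*})$. Then
$$\pi_{\text{hard}}=\frac{\mathbf{1}_{\mathcal{E}_{\theta^*}}}{\mu_{\theta^*}(\mathcal{E}_{\theta^*})\,\mathcal{Z}_{\theta^*}^n}\prod_i\frac{\nu(y_i)}{\varphi_{\theta^*}(y_i)},\qquad\pi_{\text{ideal}}=\frac{\prod_i\nu(y_i)}{\psi(y_1,\dots,y_n)},$$
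where the second formula holds when $K_n$ is invertible.

Let $\Xi=\sum_{i\ne j}K(X_i,X_j)$, which bounds the operator norm of $K_n-I$. If $\Xi\le\frac12$ and $G\in\mathcal{E}_{\theta^*}$, then $|y_i|^2\le D^2d$ and
$$\log\frac{\prod_i\varphi_{\theta^*}(y_i)}{\psi(y)}=\frac{m+1}2\log\det K_n+\frac12y^\top\big((K_n^{-1}-I)\otimes\Sigma_{\theta^*}^{-1}\big)y\ \ge\ -Cnd\,\Xi.$$
By Lemma 1(ii), on $\mathcal{E}_{\theta^*}$ we obtain
$$\pi_{\text{ideal}}/\pi_{\text{hard}}\ge1-2e^{-d}-n\eta-Cnd\,\Xi.$$
For $\Xi>\frac12$ this bound is trivial once $C\ge2$. The total variation distance equals $\mathbb{E}_{\text{hard}}(1-\pi_{\text{ideal}}/\pi_{\text{hard}})_+$. By Lemma 1(iii), it is at most
$$2e^{-d}+nd^{2-r/4}+Cn^3d^{1-r/2}\le\frac1{20},$$
because $n\le d^\alpha$ and $r\ge6\alpha+40$.

**Step 2: exact simulation of the ideal experiment.** The simulator draws $(X_i,V_i)_{i\le n}$, whose law does not involve $\theta^*$, and gives the $X_i$ to the learner. Let $\Pi$ be the orthogonal projector onto the span of the $\Phi(X_i)$, or $\Pi=0$ if $K_n$ is singular. We maintain the following invariant:

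> $G\Pi$ is known to the simulator. Given the past, $G(I-\Pi)$ has the law of $\tilde G(I-\Pi)$ with $\tilde G\sim\mu_{\theta^*}$.

It holds initially, because $G\Pi$ and $G(I-\Pi)$ are independent under $\mu_{\theta^*}$.

Formula (3) does not involve $\theta^*$. By the chain rule, a query of cost $j$ can be answered from $j$ products $Gu$, where each $u$ is $\Phi(x)$ or one of its derivatives. If $(I-\Pi)u=0$, the product is already known. Otherwise let $e=(I-\Pi)u/|(I-\Pi)u|$, so that
$$Gu=G\Pi u+|(I-\Pi)u|\,Ge.$$
Given the past, $Ge$ has law $\mathcal{N}(0,\Sigma_{\theta^*})$ and is independent of $G(I-\Pi-ee^\top)$. The simulator uses its next input as $Ge$ and replaces $\Pi$ by $\Pi+ee^\top$. This preserves the invariant, and at most $Q$ inputs are used. ∎

### A.3 Proof of Theorem 1

The upper bound is Theorem 3. For the lower bound we use Assouad's method. Draw $\theta^*$ uniformly from $\{-\beta,\beta\}^m\subset\Theta$, where
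$$\beta^2=\min\{1/m,\ c\,b^2\lambda/Q\},$$
and run the hard experiment. By Lemma 1(i), every model that occurs is admissible.

If $\theta$ and $\theta'$ differ in one coordinate, then
$$\mathrm{KL}\big(\mathcal{N}(0,\Sigma_\theta)^{\otimes Q}\,\|\,\mathcal{N}(0,\Sigma_{\theta'})^{\otimes Q}\big)\le CQ\,|E_\theta-E_{\theta'}|_F^2=\frac{8CQ\beta^2}{b^2\lambda}.$$
For small $c$, Pinsker's inequality bounds the corresponding total variation distance by $\frac14$. By Lemma 2, the learner's outputs under $\theta$ and $\theta'$ are within $\frac14+\frac2{20}<\frac12$ in total variation.

So each coordinate of $\hat\theta$ has the wrong sign with average probability at least $\frac14$. Each such error costs at least $\beta^2$. Hence
$$\mathcal{R}(n,Q)\ge\frac{m\beta^2}4\ge c\min\Big\{1,\frac{m\kappa d}Q\Big\}.$$

The model $f=-|x|^2/2$, $T=(x_1,\dots,x_m)$ also belongs to $\mathcal{M}(d,m,\kappa)$. For this fixed model, neighbouring data laws have KL divergence $2n\beta^2$. The same argument with $\beta^2=\min\{1/m,c/n\}$ gives $\mathcal{R}(n,Q)\ge c\min\{1,m/n\}$. Averaging the two bounds completes the proof. ∎

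### A.4 Proof of Theorem 2

Write $\ell=\ell_{\theta^*}$, $\delta=\theta-\theta^*$, and $v=\epsilon\omega$ with $|\omega|=1$. Define the matrix $H$ by $a^\top Ha=\mathbb{E}|\nabla T_a|^2$. By (A1) and (A2), $H\succeq I/(2\kappa)$. A Poincaré inequality implies exponential tails, which justifies the integrations by parts below. We treat FD-SSM first.

**Step 1: FD error.** For $\theta\in\Theta$, the first three derivatives of $u=\delta^\top T=\ell_\theta-\ell$ are bounded by 2. Let $\mathsf{D}$ and $\mathsf{D}^2$ be the first and second central difference quotients along $\omega$. Then $\mathcal{J}_{\text{FD-SSM}}(\theta)-\mathcal{J}_{\text{FD-SSM}}(\theta^*)$ is the average of
$$d\big[\mathsf{D}^2u+\mathsf{D}\ell\,\mathsf{D}u+\tfrac12(\mathsf{D}u)^2\big].$$
Replacing the quotients by derivatives changes each term by at most $Cd\epsilon(1+|\partial_\omega\ell|)$. Moreover, $\mathbb{E}(\partial_\omega\ell)^2=-\mathbb{E}\Delta\ell/d\le1$. So $\hat\delta=\hat\theta-\theta^*$ satisfies
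$$\hat g^\top\hat\delta+\tfrac12\hat\delta^\top\hat H\hat\delta\le\mathrm{err},\qquad\mathrm{err}\ge0,\quad\mathbb{E}\,\mathrm{err}\le Cd\epsilon.\tag{11}$$
Here $\hat g$ is the average of $d(\partial_\omega^2T+\partial_\omega\ell\,\partial_\omega T)$, and $\hat H$ is the average of $d\,\partial_\omega T\,\partial_\omega T^\top$.

**Step 2: variance of $\hat g$.** Fix a unit $a$ and let $g=T_a$. One term of $a^\top\hat g$ is $d\,\omega^\top B\omega$, where $B=\nabla^2g+\nabla\ell\,\nabla g^\top$. Given the data point, this term has mean $\mathrm{tr}B=\Delta g+\nabla\ell^\top\nabla g$ and variance at most $2|B|_F^2$.

Integration by parts gives $\mathbb{E}\,\mathrm{tr}B=0$ and Bochner's identity
$$\mathbb{E}(\mathrm{tr}B)^2=\mathbb{E}|\nabla^2g|_F^2-\mathbb{E}[\nabla g^\top\nabla^2\ell\,\nabla g]\le2a^\top Ha.$$
It also gives
$$\begin{aligned}\mathbb{E}|\nabla\ell|^2|\nabla g|^2&=-\mathbb{E}\big[|\nabla g|^2\Delta\ell\big]-2\mathbb{E}\big[\nabla g^\top\nabla^2g\,\nabla\ell\big]\\&\le d\,a^\top Ha+\tfrac12\mathbb{E}|\nabla\ell|^2|\nabla g|^2+2\mathbb{E}|\nabla^2g|_F^2.\end{aligned}$$
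By (A3), the left side is at most $(2d+4)a^\top Ha$. Hence $2\mathbb{E}|B|_F^2\le28d\,a^\top Ha$, and
$$\mathbb{E}\,\hat g\hat g^\top\preceq\frac{2+28d/k}NH,\qquad\mathbb{E}\,\hat g^\top H^{-1}\hat g\le\frac{m(2+28d/k)}N.\tag{12}$$

**Step 3: lower tail of $\hat H$.** We use the following theorem of Oliveira [14]. Let $A_1,\dots,A_N$ be i.i.d. positive semidefinite $m\times m$ matrices with mean $H$, and suppose $\mathbb{E}(a^\top A_1a)^2\le h^2(a^\top Ha)^2$ for all $a$. Then, with probability at least $1-2e^{-s}$,
$$\frac1N\sum_iA_i\succeq\Big(1-Ch\sqrt{\frac{m+s}N}\Big)H.$$
Let $A_i$ be the contribution of sample $i$ to $\hat H$. For unit $a$, Jensen's inequality and (A3) give
$$\mathbb{E}(a^\top A_1a)^2\le3\mathbb{E}|\nabla T_a|^4\le3a^\top Ha\le6\kappa(a^\top Ha)^2.$$
We may assume $N\ge Cm\kappa$, since otherwise $|\hat\delta|\le2$ proves the claim. Then $\hat H\succeq H/2$, except with probability $2e^{-cN/\kappa}\le C\kappa/N$.

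**Step 4: conclusion.** When $\hat H\succeq H/2$, Eq. (11) gives
$$\frac{|\hat\delta|^2}{2\kappa}\le\hat\delta^\top H\hat\delta\le16\,\hat g^\top H^{-1}\hat g+8\,\mathrm{err}.$$
Otherwise $|\hat\delta|^2\le4$. Taking expectations and using Eq. (12) proves the bound for FD-SSM.

For FD-SSMVR, the FD error of each term is at most $C\epsilon(d+|\nabla\ell|)$, so Eq. (11) holds again. Now one term of $a^\top\hat g$ is $d\,\partial_\omega^2g+\nabla\ell^\top\nabla g$. Its conditional mean is $\mathrm{tr}B$, and its conditional variance is at most $2|\nabla^2g|_F^2$. So Eq. (12) holds with 4 in place of $2+28d/k$. Also $a^\top A_ia=|\nabla T_a(X_i)|^2$, and Steps 3 and 4 apply unchanged.

Exact SM is the same case with no conditional variance and no FD error. ∎

### A.5 Proof of Corollary 1

(i) Take $N=\min\{n,\lfloor Q/3\rfloor\}$, $k=\lfloor(Q/N-1)/2\rfloor$ and $\epsilon=1/Q$. Then $N(2k+1)\le Q\le5Nk$ and $1\le k\le2d$. Theorem 2 gives risk at most $C\min\{1,m\kappa d/Q\}$, which matches Theorem 1.

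(ii) We have $\mathcal{R}^\nabla(n,Q)\ge\mathcal{R}(n,(d+1)Q)$, so the lower bound follows from Theorem 1. For the upper bound, apply Theorem 2 with $N=\lfloor Q/2\rfloor$ and $\epsilon=1/(dQ)$. ∎

### A.6 Proof of Theorem 3

The risk never exceeds 4, so we may assume that $N_*$ is large. Then $J\le\min\{n,Q\}/4$. The estimator uses $n'+J\le n$ samples and $n'+\sum_jN_j\le Q/2+Q/4+J\le Q$ evaluations.

**One stage.** Let $\Psi$ be the log-partition function, and fix $\theta\in\Theta$. All norms in this paragraph are taken in $L^p(p_\theta)$. By (A2), the ratio $w=p_{\theta^*}/p_\theta$ satisfies
$$\|w\|_2^2=e^{\Psi(2\theta^*-\theta)+\Psi(\theta)-2\Psi(\theta^*)}\le e^8.$$
Let $g$ be a coordinate of $T-\mathbb{E}_\theta T$. By (A2), $\mathbb{E}_\theta e^{\pm g}\le e$, so $\|g\|_4\le C$.

The operator $P_\theta^j-\mathbb{E}_\theta$ has norm at most $(1-\Gamma)^j$ on $L^2$ and at most 2 on $L^\infty$. Riesz–Thorin interpolation gives $\|P_\theta^jg\|_4\le\sqrt2(1-\Gamma)^{j/2}\|g\|_4$. Let $(Z_i)$ be the chain started from $p_{\theta^*}$. By reversibility and Hölder's inequality,
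$$|\mathbb{E}\,g(Z_i)g(Z_{i+j})|=\big|\mathbb{E}_\theta[(P_\theta^iw)\,g\,P_\theta^jg]\big|\le\|w\|_2\|g\|_4\|P_\theta^jg\|_4\le C(1-\Gamma)^{j/2}.$$
Sum over pairs of times and over coordinates. The starting sample of stage $j$ is independent of $\theta_{j-1}$, so
$$\mathbb{E}|\hat T_j-\nabla\Psi(\theta_{j-1})|^2\le\frac{Cm}{\Gamma N_j}.$$

**Recursion.** By (A2), the map $\theta\mapsto\theta-\frac12\nabla\Psi(\theta)$ is $\frac34$-Lipschitz on $\Theta$, and $\mathbb{E}|\bar T-\nabla\Psi(\theta^*)|^2\le2m/n'$. Projection onto $\Theta$ is nonexpansive. So $e_j=(\mathbb{E}|\theta_j-\theta^*|^2)^{1/2}$ satisfies
$$e_j\le\tfrac34e_{j-1}+C\sqrt{\frac m{\Gamma N_j}}+C\sqrt{\frac m{n'}}.$$
Unrolling the recursion gives
$$e_J\le\big(\tfrac34\big)^J+C\sqrt{\frac m{\Gamma Q}}\sum_{i\ge0}\big(\tfrac34\big)^{i/2}+C\sqrt{\frac m{n'}}.$$
Since $(\frac34)^{2J}\le1/N_*$, we conclude that $e_J^2\le C(m/n+m\kappa d/Q)$. ∎

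## B Spectral gap of random-walk Metropolis

For completeness we prove the gap bound used in Sec. 5. The result and the smoothing method are due to Andrieu and Power [2].

Write $\ell=\ell_\theta$, $\sigma^2=1/(d+1)$ and $\xi=(y-x)/\sigma$. Let $\phi$ be the $\mathcal{N}(0,\sigma^2I)$ density. Let $(a(x),u(x))\in\mathbb{R}\times\mathbb{R}^d$ be the unit vector along $(1,\sigma\nabla\ell(x))$, which is $\sigma$-Lipschitz in $x$. With $\psi(s)=\min\{s_+,1\}$, define
$$k(x,y)=\phi(y-x)\,\psi\big(a(x)+u(x)^\top\xi\big)^2.$$
This kernel has three properties.

1. Where $k>0$, we have $\nabla\ell(x)^\top(y-x)\ge-1$, so the acceptance probability is at least $e^{-1-|y-x|^2/2}$. Hence $P_\theta(x,dy)\ge\frac12e^{-3/2}k(x,y)\,dy$.
2. Since $a+|u|\ge1$, we have $\int k\,dy\ge\mathbb{P}(\mathcal{N}(0,1)\ge1)$.
3. For a unit vector $e$, the derivative in $x$ is
$$\partial_ek=\phi\,\psi\,\big[\psi\,e^\top\xi/\sigma+2\psi'\,(\partial_ea+\xi^\top\partial_eu-u^\top e/\sigma)\big].$$
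Hence $\int_{\{k>0\}}(\partial_ek)^2/k\,dy\le C/\sigma^2$.

For smooth compactly supported $g$, put
$$\bar g(x)=\frac{\int g(y)k(x,y)\,dy}{\int k(x,y)\,dy},\qquad v(x)=\int(g(y)-g(x))^2k(x,y)\,dy.$$
Then $\partial_e\bar g=\int(g(y)-\bar g(x))\,\partial_ek\,dy\big/\int k\,dy$. By Cauchy–Schwarz and properties 2 and 3, we have $(g-\bar g)^2\le Cv$ and $|\nabla\bar g|^2\le Cv/\sigma^2$. Condition (A1) and property 1 now give
$$\mathrm{Var}_\theta(g)\le2\mathbb{E}_\theta(g-\bar g)^2+2\kappa\,\mathbb{E}_\theta|\nabla\bar g|^2\le C\kappa d\,\mathbb{E}_\theta v\le C\kappa d\,\mathbb{E}_\theta[g\,(I-P_\theta)g].$$
By density this extends to $L^2(p_\theta)$, so the gap is at least $c/(\kappa d)$. ∎
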